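\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Budget-Fidelity Trade-off of\\ Randomly Sampled $k$-ary Incidence Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-ary incidence coding, a crowd worker is shown $k$ items and groups those that share a label. This work asks from which distribution the $k$ items should be drawn. For uniform binary labels and a spammer-hammer crowd whose spammers are known to the decoder, we determine the budget-fidelity function over all distributions, for every $k$ and every fidelity. The same function governs all non-adaptive incidence codes as the fraction of hammers tends to zero. It is approached by queries that contain one frequently shown reference item and $k-1$ ordinary items. Uniform sampling is optimal at high fidelity and suboptimal at low fidelity. For pairs, it is optimal if and only if the target error is at most $0.1271\ldots$. The results follow from a formula for the largest giant component of an inhomogeneous random hypergraph of given density, a maximum previously known for rank-one random graphs. We also show that a $k$-ary query is worth between $k/2$ and $k-1$ pairwise queries, and that both constants are sharp.
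\end{abstract}

\section{Introduction}
Crowdsourcing (CS) obtains labels for a large dataset from many workers of uneven reliability. Workers often find it easier to compare items than to name their classes. Lahouti and Hassibi \cite{LH} formalized such comparisons as $k$-ary incidence coding ($k$IC), in which a query displays $k$ items and the response partitions them by label. They drew the items uniformly, derived a lower bound on the budget needed for a given fidelity, and suggested from this bound that the price of a query be proportional to $k$.

The labels are exchangeable, so it may seem that a code should treat all items alike. However, a comparison helps to label an item only if one of its companions can be labeled. The taskmaster may therefore gain by spending part of the budget on making some items good companions. This raises the question of the present article: from which distribution should the items of a query be drawn, and when is the uniform distribution the best one?

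Query design for CS has been examined from several directions. In \cite{KOS}, direct label queries are analyzed and the spammer-hammer model is used for lower bounds. Pairs and triples are compared in \cite{VH}, and adaptive $k$IC with an error-free oracle is studied in \cite{LKH}. Bounds for same-cluster, AND and XOR queries are reported in \cite{MP,PMP}. In \cite{San}, partial recovery with rateless codes is optimized by duality over the query size, with the items chosen uniformly.

The closest earlier result concerns random graphs. Britton and Trapman \cite{BT} maximize the giant component at a given mean degree over Poissonian graphs of rank one, in which the intensity of an edge is a product of two vertex weights. In that class the Erd\H{o}s--R\'enyi graph is optimal when the mean degree is at least $1.756\ldots$, and otherwise it is best to isolate some vertices. The giant component of a general inhomogeneous graph is computed in \cite{BJR}, but to our knowledge its maximum has not been determined. Numerical optimization of block models for a related robustness objective yields core-periphery structures \cite{PB,PSP}.

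In this work, the maximization is solved over all edge intensities, for graphs and for $k$-uniform hypergraphs. For graphs, the optimum strictly exceeds that of \cite{BT} at every positive mean degree below $1.836\ldots$, and from that value on no choice of intensities improves on Erd\H{o}s--R\'enyi. The solution gives the exact budget-fidelity function of randomly sampled $k$IC, and a converse for all non-adaptive $k$IC that improves on \cite{LH}. We then examine when uniform sampling is optimal, and close with the consequences for pricing.

\section{Modeling Sampled Incidence Codes}
This section fixes the setting, which is that of \cite[Section 4]{LH} with the choice of items left to the designer.

\subsection{Items and Workers: Source and Channel}
The dataset has $n$ items with independent uniform binary labels. A query is a set of at most $k$ items, where $k\ge2$ is fixed. Each query goes to its own worker, who is independently a hammer with probability $q\in(0,1)$ and a spammer otherwise. A hammer reports the true partition of the query, and a spammer reports a uniformly random valid partition. The decoder knows which workers are hammers and the taskmaster does not. This is the scenario called SL-CS in \cite{LH}.

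\subsection{Query Distribution: Coding}
A \emph{non-adaptive code} of rate $R$ is a list of $\lfloor Rn\rfloor$ queries chosen independently of the labels and the workers. It is a \emph{sampled code} if the queries are drawn independently from a common distribution $\nu_n$. The distribution is arbitrary, so the items within a query may be dependent and some items may appear in a constant fraction of all queries. The \emph{uniform code} takes $\nu_n$ uniform on the $k$-subsets.

\subsection{Fidelity and the Design Problem}
Incidence queries cannot detect an exchange of the two labels. If $d$ is the fraction of wrongly decoded labels, we therefore use the distortion $D=\E\min\{d,1-d\}$. For $0<\epsilon<1/2$, let $R_k(\epsilon)$ be the infimum of the rates at which sampled codes, with any decoder, attain $\limsup_{n\to\infty}D\le\epsilon$. Let $R_k^*(\epsilon)$ be the same infimum over all non-adaptive codes. Throughout, we write
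\[
\tau=\ln\frac1{2\epsilon}.
\]

\section{Budget-Fidelity Limits of $k$IC}
We first reduce decoding to connectivity and recall the performance of the uniform code. We then present a two-parameter family of codes and show that it exhausts the trade-off.

\subsection{Background}
The queries answered by hammers form a hypergraph on the items. Let $L$ be the size of its largest component, and let $M$ be the number of items in components of size greater than $\sqrt n$. The following standard observation is proved in Appendix \ref{ALem1}.

\begin{lemma}\label{Lcomp}
Every decoder has $2D\ge1-\E M/n-n^{-1/4}$. A decoder whose output agrees with all hammer responses has $2D\le1-\E L/n$.
\end{lemma}

Define
\begin{equation}\label{Eunif}
c_{\rm u}(\tau)=\frac{\tau}{k(1-e^{-(k-1)\tau})},\qquad \tau>0.
\end{equation}
With probability tending to one, a uniformly random $k$-uniform hypergraph with $(c_{\rm u}(\tau)+o(1))n$ edges has one component of size $(1-e^{-\tau}+o(1))n$, and all its other components have size $O(\ln n)$ \cite{SS,BCK}. The uniform code thus needs rate exactly $c_{\rm u}(\tau)/q$ for distortion $\epsilon$.

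We also use Harris' inequality \cite{Har}: for decreasing events of a product measure, the probability of the intersection is at least the product of the probabilities.

\subsection{Two-Tier Codes and the Optimal Trade-off}
For $0<t\le u$, set
\begin{equation}\label{Eab}
\alpha=\frac{(k-1)(1-e^{-u-(k-2)t})}{t},\qquad \beta=\frac{1-e^{-(k-1)t}}{u}.
\end{equation}
The \emph{two-tier code} with parameters $(t,u)$ divides the dataset into ordinary items and reference items in the proportion $\alpha:\beta$. Each query consists of $k-1$ uniformly drawn ordinary items and one uniformly drawn reference item. No label is known in advance, including those of the reference items. Put
\begin{equation}\label{Epoint}
c(t,u)=\frac1{\alpha+\beta},\qquad x(t,u)=\frac{\alpha e^{-t}+\beta e^{-u}}{\alpha+\beta}.
\end{equation}
As shown in Appendix \ref{AThm1}, this code attains distortion $x(t,u)/2$ at rate $c(t,u)/q$, once an arbitrarily small rate of auxiliary queries is added. For $t=u$ it has the performance of the uniform code.

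The envelope of the points (\ref{Epoint}) is described by
\begin{equation}\label{EF}
\Phi_\mu(t,u)=\alpha(\mu-e^{-t})+\beta(\mu-e^{-u})=\frac{\mu-x(t,u)}{c(t,u)},\qquad
F_k(\mu)=\sup_{0<t\le u}\Phi_\mu(t,u).
\end{equation}
One could equally give each of the $k$ positions in a query its own tier. The next lemma, proved in Appendix \ref{ALem2}, shows that this gains nothing.

\begin{lemma}\label{Ltier}
For $0<\mu<1$ the supremum in (\ref{EF}) is positive and attained, and for all $t_1,\dots,t_k>0$,
\begin{equation}\label{Etier}
\sum_{i=1}^k\frac{(\mu-e^{-t_i})_+}{t_i}\Big(1-\prod_{j\ne i}e^{-t_j}\Big)\le F_k(\mu).
\end{equation}
\end{lemma}

In a \emph{Poisson hypergraph} with intensities $w_e\ge0$, each $k$-subset $e$ of the items is present independently with probability $1-e^{-w_e}$.

\begin{theorem}\label{Tgiant}
Fix $c>0$. Over all Poisson hypergraphs with $\sum_ew_e\le cn$, the suprema of $\E L/n$ and of $\E M/n$ both converge, as $n\to\infty$, to
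\[
\theta_k(c)=\inf_{0<\mu<1}\{1-\mu+cF_k(\mu)\}.
\]
\end{theorem}

The proof is in Appendix \ref{AThm1}. It borrows the ghost field of percolation theory \cite{AB} and the use of correlation inequalities for mean-field bounds on graphs with cycles, as in \cite{KN}. The additional step is to charge the gain of each item to the queries containing it, which reduces an arbitrary design to the single-query inequality (\ref{Etier}). The consequence for CS is as follows; see Appendix \ref{AThm2}.

\begin{theorem}\label{Tmain}
For every $k\ge2$, $0<q<1$ and $0<\epsilon<1/2$, the minimum number of queries per item of a sampled code is
\begin{equation}\label{Emain}
R_k(\epsilon)=\frac{c_k(\epsilon)}q,\qquad c_k(\epsilon)=\sup_{0<\mu<1}\frac{\mu-2\epsilon}{F_k(\mu)}.
\end{equation}
It is approached by splitting the dataset into at most two blocks and using a two-tier code on each. For arbitrary non-adaptive codes,
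\begin{equation}\label{Eall}
\frac{c_k(\epsilon)}{-\ln(1-q)}\le R_k^*(\epsilon)\le\frac{c_k(\epsilon)}q .
\end{equation}
\end{theorem}

Three remarks help to place this result.

(i) The two sides of (\ref{Eall}) differ by a factor $1+q/2+O(q^2)$, uniformly in $k$ and $\epsilon$. Hence $qR_k^*(\epsilon)\to c_k(\epsilon)$ as $q\to0$. We do not determine $R_k^*$ exactly at fixed $q$.

(ii) Theorem 4 of \cite{LH} is the lower bound in (\ref{Eall}) with $c_k(\epsilon)$ replaced by $k^{-1}\ln(\bar\epsilon_S/\epsilon)$, for a constant $\bar\epsilon_S<1/2$ depending on $k$. Since $c_k(\epsilon)\ge\tau/k$ (Appendix \ref{APrice}), the new bound is strictly larger at every fidelity.

(iii) The proof of (\ref{Emain}) uses only that the hammers answer $(qR+o(1))n$ independent samples from $\nu_n$, with probability tending to one. It therefore holds when each worker handles $\ell=o(n)$ queries. If also $\ell/\ln n\to\infty$, the decoder need not be told who the spammers are. It suffices to ask every worker one fixed pair $\lceil3\log_2n\rceil$ times, at a total cost of $o(n)$ queries. The memoryless spammer of \cite{LH} answers these consistently with probability at most $2n^{-3}$.

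\section{Uniform Sampling and Query Pricing}
We now use Theorem \ref{Tmain} to assess the two design choices made in \cite{LH}: equal treatment of the items, and prices proportional to $k$.

\subsection{Performance of the Uniform Code}
Call the uniform code \emph{optimal at $\epsilon$} if $c_k(\epsilon)=c_{\rm u}(\tau)$. Let
\begin{equation}\label{Emu}
\Delta(r)=e^{(k-1)r}-1-(k-1)r,\qquad
\mu(\tau)=e^{-\tau}\Big(1+\tau+\frac{(k-1)\tau^2}{\Delta(\tau)}\Big),
\end{equation}
and let $r_k>0$ solve $\Delta(r_k)=2(k-1)$.

\begin{theorem}\label{Tunif}
The uniform code is optimal at $\epsilon$ if $\mu(\tau)\le(1+r_k)e^{-r_k}$. It is not optimal if
\begin{equation}\label{Eunstable}
\big(2(k-1)-\Delta(\tau)\big)\big(\Delta(\tau)+k\tau\big)>(k-1)\tau^2 .
\end{equation}
In particular, for fixed $\eta\in(0,1)$ and all large $k$, it is optimal when $1-2\epsilon\ge(1+\eta)\frac{\ln k}k$ and not optimal when $1-2\epsilon\le(1-\eta)\frac{\ln k}k$.
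\end{theorem}

The two conditions leave a window, inside which optimality has to be decided by evaluating (\ref{Emain}). For pairs we close this window.

\begin{theorem}\label{Tpairs}
Let $k=2$, and let $\tau_*=1.3695\ldots$ be the positive root of $(e^\tau-2)^2=1+2\tau$. The uniform code is optimal at $\epsilon$ if and only if
\[
\epsilon\le\tfrac12e^{-\tau_*}=0.1271\ldots.
\]
Equivalently, constant intensities asymptotically maximize the largest component among all Poisson graphs of mean degree $2c$ if and only if $2c\ge\tau_*/(1-e^{-\tau_*})=1.836\ldots$.
\end{theorem}

The proofs are in Appendices \ref{AThm3} and \ref{AThm4}. Below mean degree $1.756\ldots$, the rank-one optimum of \cite{BT} is the chord from the origin to the Erd\H{o}s--R\'enyi curve at that degree. Theorem \ref{Tpairs} and the concavity of $\theta_2$ therefore give the strict improvement stated in the Introduction.

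\subsection{Value of a Larger Query}
For $2\le j<k$, let $\rho_{j,k}(\epsilon)=R_j(\epsilon)/R_k(\epsilon)$. This ratio does not depend on $q$. Sampled $k$IC is cheaper than sampled $j$IC exactly when the ratio of their query prices is below $\rho_{j,k}(\epsilon)$.

\begin{theorem}\label{Tprice}
(a) For all $\epsilon$, $k/j\le\rho_{j,k}(\epsilon)\le k/(j-1)$. Moreover,
\[
\lim_{\epsilon\to0}\rho_{j,k}(\epsilon)=\frac kj,\qquad \lim_{\epsilon\to1/2}\rho_{j,k}(\epsilon)=\frac{k-1}{j-1}.
\]
(b) For all $\epsilon$, $k/2\le\rho_{2,k}(\epsilon)\le k-1$.

\noindent(c) For every sufficiently large $j$ there is an $\epsilon$ with $\rho_{j,2j}(\epsilon)>(2j-1)/(j-1)$.
\end{theorem}

The proof is in Appendix \ref{APrice}. In \cite{LH}, the ratio $k/j$ is proposed as an approximate ceiling on the price ratio. For sampled codes it is the floor of the break-even ratio: paying in proportion to $k$ never loses, and at low fidelity a larger premium is justified. Part (c) shows that the break-even ratio need not be monotone in the fidelity.

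\subsection{Numerical Results}
Table \ref{Tab} evaluates (\ref{Epoint}) for two round choices of parameters and compares three other codes at the same rate. The subset code samples uniformly from a subset of the best size and ignores the remaining items; for $k=2$ this is the optimum of \cite{BT}. The anchor code places one fixed item in every query, and corresponds to $u\to\infty$. For $k=3$, Theorem \ref{Tunif} shows that the uniform code is optimal for $\epsilon\le0.14$ and not optimal for $\epsilon\ge0.2$.

\begin{table}[h]
\centering
\begin{tabular}{cccccccc}
\toprule
$k$&$qR$&$(t,u)$&reference items&two-tier&subset&anchor&uniform\\
\midrule
2&0.492&$(0.5,3)$&6.5\%&0.285&0.300&0.306&0.500\\
3&0.247&$(0.5,2.5)$&6.2\%&0.287&0.296&0.305&0.328\\
\bottomrule
\end{tabular}
\caption{Limiting distortion of four sampled codes at equal rate.}\label{Tab}
\end{table}

\appendix

\section{Proof of Lemma \ref{Lcomp}}\label{ALem1}
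Condition on everything the decoder sees and on its output. The labels are then determined up to an independent fair flip on each component $V_i$. Hence $n(1-2d)=\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent fair signs and the $a_i$ are constants with $|a_i|\le|V_i|$. Also $2\min\{d,1-d\}=1-|1-2d|$.

The components of size at most $\sqrt n$ have $\sum a_i^2\le n^{3/2}$, so $\E|\sum_i\sigma_ia_i|\le M+n^{3/4}$. If the output agrees with the hammers, then $|a_i|=|V_i|$, and Jensen's inequality gives $\E|\sum_i\sigma_ia_i|\ge L$. \hfill$\square$

\section{Proof of Lemma \ref{Ltier}}\label{ALem2}
The following notation is used in all remaining appendices:
\[
s=-\ln\mu,\qquad g(r)=\frac{\mu-e^{-r}}r,\qquad p(r)=-e^rg'(r)=\frac{\mu e^r-1-r}{r^2}.
\]
We have $e^rg(r)=1+rp(r)$. For $0<\mu<1$ the function $p$ is strictly increasing, because
\[
p(r)=\mu\,\frac{e^r-1-r}{r^2}-(1-\mu)\frac{1+r}{r^2}.
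\]

Raising a coordinate $t_i<s$ to $s$ does not decrease the left side of (\ref{Etier}). We may thus maximize it over the compact set $[s,\infty]^k$, with $g(\infty)=0$. The maximum is positive. As a function of one coordinate $t_i$, the objective is
\[
A_1g(t_i)-A_2e^{-t_i}+A_3,\qquad A_1>0,\ A_2\ge0 .
\]
This is at most $A_3$ at $t_i=s$ and at $t_i=\infty$, and it exceeds $A_3$ for large finite $t_i$. So every maximizer lies in $(s,\infty)^k$. There $A_2>0$, and stationarity gives
\begin{equation}\label{Eppos}
p(t_i)>0,\quad\text{that is,}\quad \mu>(1+t_i)e^{-t_i}.
\end{equation}

Fix a maximizer and let $T=\sum_it_i$. On the hyperplane with this sum, the objective is $\sum_ih(t_i)$, where
\begin{equation}\label{Eh}
h(r)=N(r)/r,\qquad N(r)=(\mu-e^{-r})(1-e^{r-T}).
\end{equation}
Hence all $h'(t_i)$ equal a common value $\lambda$. The function $J(r)=r^2(h'(r)-\lambda)=rN'(r)-N(r)-\lambda r^2$ vanishes at every $t_i$, and
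\[
J'(r)=r\big(N''(r)-2\lambda\big),\qquad J'(t_i)=t_i^2h''(t_i),\qquad N''(r)=-2e^{-b}\cosh(r-b),
\]
where $b=(T+s)/2$.

Suppose that two coordinates exceed the smallest one, say $t_1<t_2\le t_3$. By Rolle's theorem, $N''(r_0)=2\lambda$ for some $r_0\in(t_1,t_2)$. We have
\[
r_0<t_2\le t_3<T-t_2<2b-r_0,
\]
and $N''>N''(r_0)$ on $(r_0,2b-r_0)$. Thus $h''(t_2)$ and $h''(t_3)$ are both positive. Replacing $(t_2,t_3)$ by $(t_2-\delta,t_3+\delta)$ with small $\delta>0$ then increases the objective, a contradiction.

So, up to order, the maximizer is $(t,\dots,t,u)$ with $t\le u$, and its value is $\Phi_\mu(t,u)$. Conversely, every $\Phi_\mu(t,u)$ is at most the left side of (\ref{Etier}) at $(t,\dots,t,u)$. The maximum therefore equals $F_k(\mu)$. \hfill$\square$

\section{Proof of Theorem \ref{Tgiant}}\label{AThm1}
Since $L\le M+\sqrt n$, it suffices to bound $\E M$ from above and $\E L$ from below. A set with fewer than $k$ items may pass its intensity to a fixed $k$-set containing it, and this only enlarges components. So allowing smaller edges changes neither supremum.

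\paragraph{Converse.}
Fix $\delta>0$ and declare each item a \emph{seed} independently with probability $1-e^{-\delta}$. Let $e^{-t_v}$ be the probability that the component of item $v$ has no seed, so that $0<t_v<\infty$.

Delete $v$ and all edges containing it. Let $Z$ be the set of items whose component in the remaining hypergraph has no seed. The original component of $v$ has no seed exactly when $v$ is not a seed and every present edge $e\ni v$ satisfies $e\setminus v\subset Z$. The set $Z$ is independent of these edges and of whether $v$ is a seed. By Jensen's inequality,
\[
e^{-t_v}=e^{-\delta}\,\E\exp\Big(-\sum_{e\ni v}w_e\mathbf 1\{e\setminus v\not\subset Z\}\Big)
\ge\exp\Big(-\delta-\sum_{e\ni v}w_eP(e\setminus v\not\subset Z)\Big).
\]
If no item of $e\setminus v$ is connected to a seed in the original hypergraph, then $e\setminus v\subset Z$. Harris' inequality therefore gives $P(e\setminus v\subset Z)\ge\prod_{i\in e\setminus v}e^{-t_i}$, and so
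\[
t_v\le\delta+\sum_{e\ni v}w_e\Big(1-\prod_{i\in e\setminus v}e^{-t_i}\Big).
\]
Fix $\mu\in(0,1)$. Multiply by $g(t_v)_+\in[0,1]$, sum over $v$, and apply Lemma \ref{Ltier} to each edge:
\[
\sum_v(\mu-e^{-t_v})\le\delta n+\sum_ew_e\sum_{v\in e}g(t_v)_+\Big(1-\prod_{i\in e\setminus v}e^{-t_i}\Big)\le\delta n+cnF_k(\mu).
\]
On the other hand, $\sum_v(1-e^{-t_v})\ge(1-e^{-\delta\sqrt n})\E M$. Hence, for all intensities,
\[
(1-e^{-\delta\sqrt n})\,\E M/n\le1-\mu+cF_k(\mu)+\delta .
\]
Let $n\to\infty$, then $\delta\to0$, and optimize over $\mu$.

\paragraph{One two-tier code.}
Spread total intensity $c(t,u)n$ over the queries of the two-tier code, in proportion to their probabilities. Fix one anchor item and give intensity $\delta$ to every pair containing it, at an extra cost of at most $\delta n$. Now call an item a seed if its pair is present. (A similar perturbation is used in \cite{San}.)

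As $n\to\infty$, the neighborhood of an item to any fixed depth, using only the two-tier queries, converges in law to a two-type Poisson branching process. In this process an ordinary item has on average $(k-1)/\alpha$ queries, each bringing one reference item and $k-2$ ordinary items. A reference item has on average $1/\beta$ queries, each bringing $k-1$ ordinary items. Let $e^{-a_\ell}$ and $e^{-b_\ell}$ be the probabilities of no seed within depth $\ell$, for an ordinary root and a reference root respectively. Then $(a_0,b_0)=(\delta,\delta)$ and
\[
(a_{\ell+1},b_{\ell+1})=(\delta,\delta)+\Theta(a_\ell,b_\ell),\qquad
\Theta(a,b)=\Big(\frac{(k-1)(1-e^{-b-(k-2)a})}\alpha,\ \frac{1-e^{-(k-1)a}}\beta\Big).
\]
The map $\Theta$ is bounded, increasing and concave, and by (\ref{Eab}) it fixes both $(0,0)$ and $(t,u)$. The iterates increase to a limit $(a,b)$. Let $\lambda$ be the largest number in $(0,1]$ with $\lambda(t,u)\le(a,b)$ coordinatewise. Then
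\[
(a,b)=(\delta,\delta)+\Theta(a,b)\ge(\delta,\delta)+\lambda(t,u),
\]
which forces $\lambda=1$. So the component of the anchor has expected size at least $(1-x(t,u)-o(1))n$.

\paragraph{Time sharing.}
Let $\mathcal P$ consist of the points $(c(t,u),x(t,u))$ and the point $(0,1)$, which is their limit as $t\to0$ with $u$ fixed. Define
\[
\xi(c)=\inf\{x:(c',x)\in\operatorname{conv}\mathcal P,\ c'\le c\}.
\]
Mixtures of two points suffice in this infimum, since each point of a triangle lies on or directly above one of its sides. Split the dataset into two blocks with a common anchor. This gives $\E L/n\ge1-\xi(c)-\delta-o(1)$ with total intensity at most $(c+\delta)n$.

The function $\xi$ is convex and nonincreasing, with values in $[0,1]$. At $c>0$ it has a supporting line $c'\mapsto\mu-Fc'$ with $\mu\le1$ and $F\ge0$, and this line lies below $\mathcal P$. If $\xi(c)>0$, then $\mu>0$, and (\ref{EF}) gives $F\ge F_k(\mu')$ for all $\mu'\in(0,\mu)$. Letting $\mu'\uparrow\mu$ yields $\xi(c)\le1-\theta_k(c)$. If $\xi(c)=0$, the same inequality holds, because $F_k(\mu)\le k\mu$ implies $\theta_k\le1$. Finally, $\theta_k$ is concave and hence continuous on $(0,\infty)$, so the extra $\delta$ can be absorbed. \hfill$\square$

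\section{Proof of Theorem \ref{Tmain}}\label{AThm2}
By the definitions, $\theta_k(c)\ge1-2\epsilon$ if and only if $c\ge c_k(\epsilon)$.

In a sampled code, the hammers answer a $\mathrm{Binomial}(\lfloor Rn\rfloor,q)$ number of independent samples from $\nu_n$. A $\mathrm{Poisson}(cn)$ number of such samples gives the Poisson hypergraph with intensities $cn\nu_n$. So, for $c<qR<c'$, the answered hypergraph can be coupled to lie between those with intensities $cn\nu_n$ and $c'n\nu_n$, with probability tending to one. Lemma \ref{Lcomp} and Theorem \ref{Tgiant} now give (\ref{Emain}), with the codes of Appendix \ref{AThm1}.

For an arbitrary non-adaptive code, condition on its list of queries. The answered hypergraph is exactly a Poisson hypergraph in which each listed query contributes intensity $-\ln(1-q)$. The converse of Theorem \ref{Tgiant} is uniform over the lists, and it gives the lower bound in (\ref{Eall}). The upper bound is $R_k^*\le R_k$. \hfill$\square$

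\section{Proof of Theorem \ref{Tunif}}\label{AThm3}
The function $c_{\rm u}$ is increasing and convex, so the uniform curve $c_{\rm u}(\tau)\mapsto e^{-\tau}$ is strictly convex. Its tangent at $\tau$ has intercept $e^{-\tau}(1+c_{\rm u}(\tau)/c_{\rm u}'(\tau))=\mu(\tau)$. Consequently $\mu(\tau)$ is strictly decreasing, and $r=\tau$ maximizes $\Phi_{\mu(\tau)}(r,r)$. By (\ref{Emain}) we obtain the following criterion:
\begin{equation}\label{Ecrit}
\text{if $\mu(\tau)<1$ and $F_k(\mu(\tau))$ is attained with $t=u$, then the uniform code is optimal.}
\end{equation}
Differentiating (\ref{Eh}) twice and substituting $\mu e^r=1+r+r^2p(r)$ gives, for any $\mu$,
\begin{equation}\label{Ehpp}
re^Th''(r)=(2p(r)-1)(e^{T-r}-1+r)-r^2p(r).
\end{equation}

\paragraph{The sufficient condition.}
Let $0<\mu<1$ and suppose that a maximizer in Appendix \ref{ALem2} has $t<u$. Since $h'(t)=h'(u)$, we have $h''(r)=0$ for some $r\in(t,u)$. By (\ref{Eppos}), $p(r)>0$, so (\ref{Ehpp}) gives $p(u)>p(r)>1/2$. Stationarity in $u$ reads
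\[
p(u)(e^{(k-1)t}-1)=(k-1)(1+tp(t)).
\]
As $p(t)<p(u)$, this implies $p(u)\Delta(t)<k-1$, and hence $t<r_k$. Then (\ref{Eppos}) gives $\mu>(1+r_k)e^{-r_k}$. The first assertion follows from (\ref{Ecrit}).

\paragraph{The necessary condition.}
Suppose that the uniform code is optimal. The convex function $1-\theta_k$ lies below all two-tier points, including the uniform curve, and it touches that curve at $c_{\rm u}(\tau)$. Its supporting line there must be the tangent of the uniform curve. So $(\tau,\tau)$ maximizes $\Phi_{\mu(\tau)}$ over all $t\le u$.

Take $T=k\tau$ and $(t,u)=(\tau-\delta,\tau+(k-1)\delta)$. Expanding to second order in $\delta$ shows that $h''(\tau)\le0$. For $\mu=\mu(\tau)$ we have $p(\tau)=(k-1)/\Delta(\tau)$, so (\ref{Ehpp}) becomes
\begin{equation}\label{Esign}
\tau e^{k\tau}\Delta(\tau)\,h''(\tau)=\big(2(k-1)-\Delta(\tau)\big)\big(\Delta(\tau)+k\tau\big)-(k-1)\tau^2 .
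\end{equation}
Thus (\ref{Eunstable}) fails.

\paragraph{Large $k$.}
Since $1-2\epsilon=1-e^{-\tau}\sim\tau$ as $\tau\to0$, it suffices to prove the last assertion with $\tau$ in place of $1-2\epsilon$. If $\tau\le(1-\eta)\ln k/k$, then $\Delta(\tau)\le k^{1-\eta}\le k-1$, and (\ref{Eunstable}) holds. If $\tau=(1+\eta)\ln k/k$, then $(k-1)/\Delta(\tau)\to0$, so $1-\mu(\tau)\sim\tau^2/2$. Also $1-(1+r_k)e^{-r_k}\sim r_k^2/2$ and $r_k\sim\ln k/k$. So the sufficient condition holds at this $\tau$, and by monotonicity at all larger $\tau$. \hfill$\square$

\section{Proof of Theorem \ref{Tpairs}}\label{AThm4}
For $k=2$, the right side of (\ref{Esign}) equals $1+2\tau-(e^\tau-2)^2$. It is positive on $(0,\ln3]$ and strictly decreasing thereafter. So $\tau_*$ is well defined, and the uniform code is not optimal for $\tau<\tau_*$. For $2c\le1$, constant intensities give no giant component, whereas $\theta_2(c)>0$.

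Let $\mu_*=\mu(\tau_*)=0.90724\ldots$. We use the enclosures $1.36<\tau_*<1.37$ and $0.907<\mu_*<0.908$. By (\ref{Ecrit}), it remains to show that for $0<\mu\le\mu_*$ no maximizer has $t<u$.

\paragraph{The stationarity equations.}
Write $t=m-v$, $u=m+v$ and $z=v^2\in[0,m^2)$. Regard $C=\cosh v$, $S=\sinh(v)/v$ and $U=S+C$ as power series in $z$. Primes on these series and on the $K_i$ below denote derivatives in $z$, so that $C'=S/2$ and $(zS)'=U/2$. Substitution in (\ref{EF}) gives
\[
\Phi_\mu=\frac{2m\,\Omega}{m^2-z},\qquad
\Omega=\mu+e^{-2m}-(1+\mu)e^{-m}C-(1-\mu)e^{-m}\frac{zS}m .
\]
At a stationary point in $(m,z)$, with $f=\Phi_\mu/2$, we have $\Omega=f(m-z/m)$, $\Omega_z=-f/m$ and $\Omega_m=f(1+z/m^2)$. Therefore both of the following quantities vanish there:
\begin{align*}
P_1(m,z,\mu)&=e^m\big[\Omega_m+(m+z/m)\Omega_z\big]=(1+\mu)K_1+(1-\mu)K_2-2e^{-m},\\
P_2(m,z,\mu)&=e^m\big[\Omega+(m^2-z)\Omega_z\big]=\mu e^m+e^{-m}-(1+\mu)K_3-(1-\mu)K_4 .
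\end{align*}
Here
\begin{align*}
K_1&=C-\frac{(m^2+z)S}{2m}=e^{-v}-\frac{t^2S}{2m},&
K_2&=\frac{(1+m)zS}{m^2}-\frac{(m^2+z)U}{2m^2},\\
K_3&=C+\frac{(m^2-z)S}2,&
K_4&=\frac{zS}m+\frac{(m^2-z)U}{2m}.
\end{align*}
We record three facts. First, since $m^2+v^2\ge2mv$,
\[
K_2=\frac vm\sinh v-\frac{m^2+v^2}{2m^2}\cosh v-\frac{(m^2-z)S}{2m^2}\le0 .
\]
Second, $K_3'=(m^2-z)S'/2$ and $K_4'=(m^2-z)U'/(2m)$ are positive, so $K_3\le\cosh m$ and $K_4\ge m$. Third, $P_1=P_2=0$ at $(\tau_*,0,\mu_*)$. Indeed, at that point $\partial_m\Phi_\mu=0$ by the choice of $\mu_*$, and $\partial_z\Phi_\mu=h''(\tau_*)=0$ by (\ref{Esign}).

Now suppose that a maximizer has $z>0$ and $\mu\le\mu_*$. We derive a contradiction in each of three ranges of $m$.

\paragraph{Case 1: $m\le\tau_*$.}
We have
\[
P_2(m,z,\mu)<P_2(m,0,\mu)=\mu\big(e^m-1+m-\tfrac{m^2}2\big)+e^{-m}-1-m-\tfrac{m^2}2\le\psi(m),
\]
where $\psi(m)=P_2(m,0,\mu_*)$. This function satisfies $\psi(0)=\psi(\tau_*)=0$, $\psi'(0)=2\mu_*-2<0$ and $\psi''(m)=(e^m-1)(\mu_*-e^{-m})$. It is concave and negative on $(0,-\ln\mu_*]$ and convex afterwards. Hence $\psi\le0$ on $[0,\tau_*]$, which contradicts $P_2=0$.

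\paragraph{Case 2: $\tau_*<m<2$.}
Let $\Psi=3P_1+P_2$. We show that
\begin{equation}\label{Echain}
\Psi(m,z,\mu)\le\Psi(m,z,\mu_*)<\Psi(m,0,\mu_*)\le0 .
\end{equation}
For the first inequality, note that $K_1\ge C-mS\ge-(m-1)S\ge-\frac12\sinh m$. Since $m<2$,
\[
\partial_\mu\Psi=3(K_1-K_2)+e^m-K_3+K_4\ge m-\tfrac12\sinh m>0 .
\]

For the second inequality, put $Q=3m^2+m^3+(3-m)z$. Differentiation gives
\begin{equation}\label{Edz}
2m\,\partial_z\Psi=(1+\mu)\big[3(m-1)S-QS'\big]+(1-\mu)\big[3U-QU'/m\big].
\end{equation}
Comparing coefficients in $S=\sum_iz^i/(2i+1)!$ and $U=\sum_i(2i+2)z^i/(2i+1)!$ shows that
\[
S\le(6+0.4z)S',\qquad U\le(3+0.55z)U'.
\]
As $z<4$, it follows that $U'=S'+S/2\le4.8S'$. The two brackets in (\ref{Edz}) are thus at most $B_1S'$ and $B_2U'$, where
\[
B_1=18(m-1)-3m^2-m^3+(2.2m-4.2)z,\qquad B_2=9-3m-m^2+(2.65-3/m)z .
\]
Both are affine in $z$, so it suffices to bound them at $z=0$ and $z=m^2$, for $m\in[1.36,2]$.
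\begin{itemize}
\item At $z=0$, $B_1$ is largest at $m=\sqrt7-1$, where it equals $-0.959\ldots$. Also $B_2<3.1$.
\item At $z=m^2$, $B_1=18(m-1)-7.2m^2+1.2m^3$ is increasing in $m$ and equals $-1.2$ at $m=2$. Also $B_2=9-6m+1.65m^2$ is convex and is below $3.9$ at both endpoints.
\end{itemize}
Hence, at $\mu=\mu_*$,
\[
2m\,\partial_z\Psi\le(-1.9\cdot0.95+0.093\cdot3.9\cdot4.8)\,S'<0 .
\]

For the third inequality, let $\omega(m)=\Psi(m,0,\mu_*)$. Its second derivative $(e^m-1)(\mu_*-e^{-m})-6e^{-m}$ is positive at $m=1.36$ and increasing beyond it. Moreover $\omega(\tau_*)=0$ and $\omega(2)=\mu_*(e^2+2)-8-5e^{-2}<0$. By convexity, $\omega\le0$ on $[\tau_*,2]$. This proves (\ref{Echain}), which contradicts $\Psi=0$.

\paragraph{Case 3: $m\ge2$.}
Since $1.5e^{-1/2}>0.909>\mu$, (\ref{Eppos}) gives $t>1/2$. From $P_1=0$ and $K_2\le0$ we get $e^mK_1\ge2/(1+\mu)>1.04$, that is,
\begin{equation}\label{Ecase3}
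e^t-1.04>t^2S\,\frac{e^m}{2m},\qquad\text{where }\frac{e^m}{2m}\ge\frac{e^2}4>1.84 .
\end{equation}
If $t\ge2$, then $m\ge t$ makes the right side at least $te^t/2\ge e^t$, so (\ref{Ecase3}) fails. If $1\le t\le2$, it fails because the convex function $(e^t-1)/t^2$ is below $1.72$ at both endpoints. If $1/2<t\le1$, then $v\ge2-t$, and (\ref{Ecase3}) implies
\[
\frac{e^t-1}t-0.04>1.84\,t\Big(1+\frac{(2-t)^2}6\Big).
\]
On $[1/2,1]$ the left side is convex and the right side is concave. The inequality is false at $t=1/2$, where the sides are $1.257\ldots$ and $1.265$, and at $t=1$, where they are $1.678\ldots$ and $2.146\ldots$. So it is false throughout. \hfill$\square$

\section{Proof of Theorem \ref{Tprice}}\label{APrice}
\paragraph{Part (a).}
Take a maximizing $j$-tuple for $F_j(\mu)$, and append $k-j$ copies of the coordinate with the largest term in (\ref{Etier}). No old term decreases, and each new term is at least $F_j(\mu)/j$. Thus $F_k\ge(k/j)F_j$, and $\rho_{j,k}\ge k/j$.

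Let $G(\mu)=\max_rg(r)$. Each term of (\ref{Etier}) is at most $G$, and letting $u\to\infty$ in (\ref{EF}) gives $F_k\ge(k-1)G$. So $(k-1)G\le F_k\le kG$. We always have $G(\mu)\ge(\mu-e^{-\tau})/\tau$. Equality holds at $\mu=(1+\tau)e^{-\tau}$, where $p(\tau)=0$ and $G=e^{-\tau}$. By (\ref{Emain}),
\[
\frac\tau k\le c_k(\epsilon)\le\frac\tau{k-1},
\]
and hence $\rho_{j,k}\le k/(j-1)$. Since also $c_k(\epsilon)\le c_{\rm u}(\tau)$, we have $c_k(\epsilon)\sim\tau/k$ as $\epsilon\to0$.

An answered query reduces the number of components by at most $k-1$, so $\E M\le(k-1)qRn+\sqrt n$. By Lemma \ref{Lcomp}, $c_k(\epsilon)\ge(1-e^{-\tau})/(k-1)$. Thus $c_k(\epsilon)\sim\tau/(k-1)$ as $\epsilon\to1/2$.

\paragraph{Part (b).}
Let $(t_i)$ be a maximizing $k$-tuple with sum $T$, and put $x_i=e^{-t_i}$ and $y_i=e^{t_i-T}$. By Lemma \ref{Ltier} applied to the pair $(t_i,T-t_i)$,
\[
F_2(\mu)\ge\frac{(\mu-x_i)(1-y_i)}{t_i}+\frac{(\mu-y_i)(1-x_i)}{T-t_i}.
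\]
Multiply by $(T-t_i)/T$ and use the identity $(\mu-y)(1-x)=(\mu-x)(1-y)+(1-\mu)(x-y)$. Summing over $i$ gives
\[
(k-1)F_2(\mu)\ge F_k(\mu)+\frac{1-\mu}T\sum_i(x_i-y_i).
\]
The last sum is nonnegative, because $y_i\le x_{i+1}$ with indices taken cyclically. Hence $F_k\le(k-1)F_2$, and $\rho_{2,k}\le k-1$.

\paragraph{Part (c).}
Take $\tau=3\ln j/(4j)$ and $\mu=(1+\tau)e^{-\tau}$, so that $G=e^{-\tau}\to1$. We claim that $F_j(\mu)\le(j-2/3)G$ for large $j$.

Suppose not, and let $(t,\dots,t,u)$ be a maximizer. Each of its $j$ terms is at most $G$, and their total deficit from $jG$ is less than $2G/3$. Therefore
\[
g(u)>G/3,\qquad e^{-u-(j-2)t}<\frac1{j-1},\qquad G-g(t)<\frac1{j-1}.
\]
For large $j$, the first inequality gives $u<4$, and the second then gives $t\ge5\tau/4$. Since $g$ decreases beyond $\tau$,
\[
G-g(t)\ge G-g(5\tau/4)=\frac{e^{-\tau}(e^{-\tau/4}-1+\tau/4)}{5\tau/4}\sim\frac\tau{40}.
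\]
This contradicts the third inequality and proves the claim.

By (\ref{Emain}), $c_j(\epsilon)\ge\tau/(j-2/3)$. The uniform code gives $c_{2j}(\epsilon)\le\tau/(2j-o(1))$, because $2je^{-(2j-1)\tau}\to0$. For large $j$ we conclude that
\[
\rho_{j,2j}(\epsilon)\ge2+\frac{4/3-o(1)}j>2+\frac1{j-1}=\frac{2j-1}{j-1}.\qquad\square
\]

\end{document}
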